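# The Cost of Soft Hypertree Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soft hypertree decompositions were proposed as a tractable search space for cost-based query optimisation. They come in orders $i=0,1,2,\dots$, and every order approximates generalised hypertree width within a constant factor. We show that no fixed order has a comparable guarantee for cost. Suppose that a query has a generalised hypertree decomposition of width $k$ whose local joins have at most $M$ tuples. Allow the soft decomposition any width that depends only on $k$ and $i$. We determine, up to constant factors, the best exponent $p$ for which local joins of size $M^p$ can be guaranteed. It is $\Theta(\log k)$ at order $0$ and $\Theta\big((\log k/\log\log k)^{1/2^i}\big)$ at every fixed order $i\ge1$. A constant exponent requires order $\Omega(\log\log k)$, and every order $i\ge\log\log k+5$ achieves exponent $3$. The lower bounds are unconditional and hold even for projected, fully reduced bags.

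## 1 Introduction

To evaluate a conjunctive query (CQ) along a generalised hypertree decomposition (GHD), one computes a local join at every node and then solves an acyclic query. Finding a GHD of width $k$ is NP-hard already for $k=2$ [8]. Optimisers therefore search a smaller space, such as the hypertree decompositions (HDs) of Gottlob, Leone and Scarcello [9]. The restriction loses little width, since Adler, Gottlob and Grohe [3] proved that $\mathit{hw}\le3\,\mathit{ghw}+1$.

However, decompositions of equal width can have local joins of very different sizes. Scarcello, Greco and Leone [13] therefore added cost functions to HDs. Lanzinger, Okulmus, Pichler, Selzer and Gottlob [12] recently introduced *soft HDs*, whose bags are drawn from an explicit list of candidates, and used them to support costs and constraints. Iterating their construction gives soft HDs of every order $i\ge0$. For fixed order and width, the list has polynomial size, and

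$$\mathit{ghw}\le\dots\le\mathit{shw}^1\le\mathit{shw}^0\le\mathit{hw}\le3\,\mathit{ghw}+1 .$$

An optimiser over soft HDs is only as good as the cheapest decomposition on offer. We ask how this decomposition compares with the cheapest GHD of width $k$. The chain above suggests that, given some extra width, the exponent of the cost should grow by at most a constant factor.

This turns out to be false at every fixed order. Measure cost by the size of the largest local join. Let $p_i(k)$ be the best exponent such that a GHD of width $k$ and cost $M$ guarantees a soft HD of order $i$ and cost $M^{p_i(k)}$. The width of the soft HD may be any function of $k$ and $i$. We prove that, up to constant factors, the first values of $p_i(k)$ are

$$\log k,\qquad\Big(\frac{\log k}{\log\log k}\Big)^{1/2},\qquad\Big(\frac{\log k}{\log\log k}\Big)^{1/4},\qquad\Big(\frac{\log k}{\log\log k}\Big)^{1/8},\qquad\dots$$

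**Contributions.**

- For every fixed order and width, we construct queries and databases on which a GHD of width $k$ has local joins of size $O(n)$, while every soft HD has a bag with $n^{c}$ tuples. Here $c$ grows with $k$ as displayed above. The bound survives projection and full semi-join reduction.
- We prove matching upper bounds for every fixed order. Thus each step of the hierarchy improves the worst-case exponent by an unbounded factor.
- We show that order $\Theta(\log\log k)$ is necessary and sufficient for a constant exponent. For fixed $k$, this yields a polynomial-time algorithm that finds a GHD of width at most $3k$ and cost at most $M^3$.

**Structure.** Section 2 fixes notation. Section 3 recalls soft HDs, states the main theorem and relates it to earlier work. Section 4 proves the lower bounds. Section 5 proves the upper bounds for fixed orders, and Section 6 obtains exponent $3$.

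## 2 Preliminaries

Logarithms are binary, and $[k]=\{1,\dots,k\}$. For a weight function $\mu$ and a set $S$, we write $\mu(S)=\sum_{v\in S}\mu(v)$.

We identify a CQ with its hypergraph $H$, which is non-empty and has no isolated vertices. Connectivity refers to the Gaifman graph, in which two vertices are adjacent if they share an edge of $H$. We regard components as vertex sets. For $D\subseteq V(H)$, let $N[D]$ be the union of the edges that meet $D$, and let $N(D)=N[D]\setminus D$. A non-empty connected set $D$ is a component of $H-Y$ exactly if $D\cap Y=\emptyset$ and $N(D)\subseteq Y$.

A *tree decomposition* (TD) consists of a tree $T$ and bags $B(t)\subseteq V(H)$. Every edge must lie in some bag, and the nodes whose bags contain a given vertex must form a subtree. A rooted TD is in *component normal form* (CompNF) if, for every node $t$ with child $t'$, the union of the bags in the subtree at $t'$ equals $N[D]\cup(B(t)\cap B(t'))$ for a component $D$ of $H-B(t)$.

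A *GHD* $(T,\chi,\lambda)$ is a TD $(T,\chi)$ with *covers* $\lambda_t\subseteq E(H)$ such that $\chi(t)\subseteq\bigcup\lambda_t$. Its width is $\max_t|\lambda_t|$. A rooted GHD is an *HD* if every vertex of $\bigcup\lambda_t$ that occurs in the subtree at $t$ belongs to $\chi(t)$.

A *database* assigns to every edge $e$ a finite relation with attributes $e$. For $\lambda\subseteq E(H)$, let $J(\lambda)$ be the natural join of the relations of $\lambda$. Then

$$|J(\lambda\cup\lambda')|\le|J(\lambda)|\cdot|J(\lambda')|.\tag{1}$$

Moreover, $|J(\lambda)|\ge|\pi_BJ(E(H))|$ whenever $B\subseteq\bigcup\lambda$.

## 3 Revisiting Soft Hypertree Decompositions

**Definition 1** ([12]). Fix $H$ and $K\ge1$, and let $E^{(0)}=E(H)$. The family $\mathsf{Soft}^i_{H,K}$ consists of the sets

$$\Big(\bigcup\lambda_1\Big)\cap N[D],$$

where $\lambda_1\subseteq E^{(i)}$ and $\lambda_2\subseteq E(H)$ have size at most $K$, and $D$ is a component of $H-\bigcup\lambda_2$. Furthermore,

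$$E^{(i+1)}=\{f\cap X: f\in E^{(i)},\ X\in\mathsf{Soft}^i_{H,K}\}.$$

A *soft HD of order $i$ and width $K$* is a TD in CompNF with all bags in $\mathsf{Soft}^i_{H,K}$.

In [12], a component is represented by the set of edges that meet $D$. The union of these edges is our $N[D]$. The families $\mathsf{Soft}^i_{H,K}$ grow with $K$.

**Definition 2.** The *cost* of a GHD on a database is $\max_t|J(\lambda_t)|$. The cost of a soft HD of width $K$ is the least cost obtainable by covering each bag with at most $K$ edges.

A number $\alpha$ is *achievable* for $(i,k)$ if there is a $K$ with the following property. For all hypergraphs, databases and $M\ge1$, if there is a GHD of width at most $k$ and cost at most $M$, then there is a soft HD of order $i$, width $K$ and cost at most $M^\alpha$. The *price* $p_i(k)$ is the infimum of the achievable numbers.

**Theorem 1.** *The following hold, with asymptotics for $k\to\infty$.*

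1. $p_0(k)=\Theta(\log k)$.
2. *For every fixed $i\ge1$, we have $p_i(k)=\Theta\big((\log k/\log\log k)^{1/2^i}\big)$.*
3. *Uniformly in $i$, we have $p_i(k)=\Omega\big(\log\log k/(i+1)\big)$.*
4. *If $k\ge2$ and $i\ge\log\log k+5$, then $p_i(k)\le3$.*

### Costs in other approaches

The algorithms of [13] and [12] optimise within a restricted class of decompositions. Theorem 1 measures the loss caused by the restriction to soft HDs. Su and Ramakrishnan [14] show that a TD of minimum fractional hypertree width can be arbitrarily bad for a cardinality-weighted objective, and they study the approximation of that objective. Their gap concerns decompositions selected by width. Ours persists when the soft HD is selected by its true cost and may have much larger width.

Covering bags with prescribed subqueries is also the subject of tree projections, which are NP-hard to find [10] but have a tractable greedy variant [11]. Our upper bounds cover each bag with several subqueries, and the point is to bound their number.

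Several ingredients of our proofs are known.

- Adler [2] uses covers that bring along unwanted vertices to separate monotone from non-monotone marshal games.
- Our databases are unions of the product instances of Atserias, Grohe and Marx [4].
- The upper bound at order $0$ is a balanced-separator argument in the style of [3]; compare the logarithmic bound for covers by balls in [1].
- Keeping two boundary nodes per subtree is the device used to balance TDs [6].
- Trimming an edge by intersecting it with covers along a path comes from [8], and [12] uses it to show convergence to $\mathit{ghw}$.
- The schedule by which we trim follows the static-to-dynamic transformations of Bentley and Saxe [5].

## 4 Expensive Soft Decompositions

**Theorem 2.** *Let $K\ge k\ge2$, $i\ge0$ and $r=2^i$. There are a hypergraph $H$ with $\mathit{hw}(H)\le k$, a GHD $\mathcal G$ of width $k$, and numbers $F,c\ge1$ with the following properties.*

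1. *For infinitely many $n$, there is a database on which $\mathcal G$ has cost at most $Fn$, while every TD with bags in $\mathsf{Soft}^i_{H,K}$ has a bag $B$ with $|\pi_BJ(E(H))|\ge n^c$.*
2. $\dfrac{\log k}{\log(27rc)}\le\min\{(4c+1)^r,\ (r+1)^{4c}\}$.
3. *If $i=0$, then $c\ge\frac14\lfloor\frac19\log k\rfloor$.*

The theorem does not assume CompNF. It counts only tuples that extend to the full join, so projections and semi-joins cannot reduce the expensive bag. All edges of $H$ will share a vertex. Hence every cover, including those of $\mathcal G$, satisfies the connected-cover constraint of [12].

### 4.1 The query

Let $\tau=K^{i+1}$ and $m=2\tau+1$. We call the elements of $[k]$ *sites*. For sites $a,b$, let $I(a,b)$ be the integer interval between them, including both ends. For a non-empty set $W$ of sites, let $\operatorname{span}(W)$ be the smallest interval containing it.

The hypergraph has a *selector* vertex $\sigma$ and the following further vertices, each with a *label* that is a subset of $[k]$.

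- A *payload* $y_{a,S}$ for all $a\in S\subseteq[k]$. It has site $a$ and label $S$.
- A *port* $x_{a,b,j}$ and a *guard* $g_{a,b,j}$ for all $a\ne b$ and $j\in[m]$. Both have site $a$ and label $I(a,b)$. We call $x_{a,b,1},\dots,x_{a,b,m}$ the $(a,b)$-ports.
- A *link* $z_{a,b,f}$ for all $a<b$ and all $f:I(a,b)\to\{a,b\}$ with $f(a)=a$ and $f(b)=b$. It has label $I(a,b)$ and no site.

Links are needed only for part 3 of Theorem 2. There are three kinds of edges.

- For $v,a\in[k]$, the edge $e_{v,a}$ consists of $\sigma$, the vertices with site $a$ whose label contains $v$, and the links whose label contains $v$ and whose function satisfies $f(v)=a$. We write $e_a=e_{a,a}$.
- The *matching edges* are the sets $\{\sigma,x_{a,b,j},x_{b,a,j}\}$.
- The *guard edges* are the sets $e_b\cup\{g_{a,b,j}\}$.

Note that $e_{v,a}\subseteq e_a$ and that $e_a$ contains every vertex with site $a$. The edges $e_1,\dots,e_k$ cover $V(H)$, so a single bag shows that $\mathit{hw}(H)\le k$. This bag belongs to $\mathsf{Soft}^i_{H,K}$.

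The GHD $\mathcal G$ is a path with nodes $1,\dots,k$. Its cover at $v$ is $\lambda_v=\{e_{v,a}:a\in[k]\}$. Thus $\bigcup\lambda_v$ consists of $\sigma$ and all vertices whose label contains $v$. To obtain $\chi(v)$, remove from this set the payloads whose site is not $v$.

Each payload occurs in one bag. Each port, guard and link occurs along the interval given by its label. The bag $\chi(a)$ contains $e_a$, the guard edges extending $e_a$, and the matching edges containing a port with site $a$. Hence $\mathcal G$ is a GHD of width $k$.

Only payloads will carry data. The decomposition $\mathcal G$ keeps each payload at its own site. We show next that a soft HD cannot move ports without also moving payloads.

### 4.2 What a soft bag must contain

**Lemma 3.** *Let $D$ be a component of $H-\bigcup\lambda$, where $\lambda\subseteq E(H)$ and $|\lambda|\le K$. If $N[D]$ contains a payload or port with site $a$, then $e_a\subseteq N[D]$.*

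*Proof.* Some edge $e$ contains that vertex and meets $D$. If $e$ is not a matching edge, then $e\subseteq e_a$ or $e\supseteq e_a$, and the claim follows. So let $e=\{\sigma,x_{a,b,j},x_{b,a,j}\}$. If $\sigma$ or $x_{a,b,j}$ lies in $D$, then $e_a$ meets $D$ and we are done.

Otherwise $x_{b,a,j}\in D$, so no edge of $\lambda$ contains $x_{b,a,j}$. Since $m>K$, some guard edge $e_a\cup\{g_{b,a,j'}\}$ is not in $\lambda$. Every other edge containing $g_{b,a,j'}$ also contains $x_{b,a,j}$. Hence $g_{b,a,j'}\notin\bigcup\lambda$. This guard shares the edge $e_b$ with $x_{b,a,j}$, so it lies in $D$. Its guard edge shows that $e_a\subseteq N[D]$. ∎

Call a vertex set $X$ *$(\rho,\theta)$-sticky* if the following holds for all $a\ne b$. If $X$ contains more than $\theta$ of the $(a,b)$-ports, then there is a set $S\subseteq I(a,b)$ with $|S|\le\rho$ such that $y_{a,S'}\in X$ for all $S'\supseteq S\cup\{a\}$.

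**Lemma 4.** *Every set in $\mathsf{Soft}^i_{H,K}$ is $(r,\tau)$-sticky.*

*Proof.* Every edge is $(1,1)$-sticky. Indeed, a matching edge has at most one $(a,b)$-port. A guard edge with an $(a,b)$-port contains $e_a$, so $S=\emptyset$ works. Any other edge with an $(a,b)$-port is $e_{v,a}$ for some $v\in I(a,b)$, so $S=\{v\}$ works. By Lemma 3, the sets $N[D]$ of Definition 1 are $(0,0)$-sticky.

A union of at most $K$ sets that are $(\rho,\theta)$-sticky is $(\rho,K\theta)$-sticky, by the pigeonhole principle. The intersection of a $(\rho,\theta)$-sticky set and a $(\rho',\theta')$-sticky set is $(\rho+\rho',\max\{\theta,\theta'\})$-sticky, by taking the union of the two sets $S$.

By induction on $j$, the members of $E^{(j)}$ are therefore $(2^j,K^j)$-sticky, and those of $\mathsf{Soft}^j_{H,K}$ are $(2^j,K^{j+1})$-sticky. ∎

The width $K$ affects only the threshold $\tau$. This is why extra width will not help.

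Fix a TD $(T,B)$ with bags in $\mathsf{Soft}^i_{H,K}$. For every site $a$, choose a node $h(a)$ with $e_a\subseteq B(h(a))$. If a payload with site $a$ lies in $B(t)$, then it lies in every bag on the path from $t$ to $h(a)$.

**Lemma 5.** *For $a\ne b$, some bag on the path from $h(a)$ to $h(b)$ contains payloads $y_{a,S\cup\{a\}}$ and $y_{b,S'\cup\{b\}}$ with $S,S'\subseteq I(a,b)$ and $|S|,|S'|\le r$. If $i=0$, we can take $S=S'=\{v\}$ for some $v\in I(a,b)$.*

*Proof.* Let $t$ be the last node on the path whose bag has more than $\tau$ of the $(a,b)$-ports. We claim that $B(t)$ also has more than $\tau$ of the $(b,a)$-ports. This is clear if $t=h(b)$.

Otherwise, let $t'$ be the next node. There are at least $\tau+1$ indices $j$ with $x_{a,b,j}\notin B(t')$. For each of them, $x_{a,b,j}$ occurs only on the $t$-side of the tree edge $tt'$. Its matching edge is therefore covered on that side. So $x_{b,a,j}$ occurs on both sides and lies in $B(t)$. This proves the claim, and Lemma 4 gives the first statement.

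Now let $i=0$, assume $a<b$, and write $B(t)=(\bigcup\lambda)\cap N[D]$ with $\lambda\subseteq E(H)$. Lemma 3 gives $e_a\cup e_b\subseteq N[D]$. If some edge of $\lambda$ contains $e_a$, then $B(t)$ has all payloads with site $a$. It then suffices to choose $v\in I(a,b)$ with $y_{b,\{b,v\}}\in B(t)$, which the first statement provides. The case that an edge of $\lambda$ contains $e_b$ is symmetric.

In the remaining case, we show that $e_{v,a},e_{v,b}\in\lambda$ for some $v\in I(a,b)$, which suffices. If not, choose $f(v)\in\{a,b\}$ with $e_{v,f(v)}\notin\lambda$ for every $v\in I(a,b)$. We may take $f(a)=a$ and $f(b)=b$. Then no edge of $\lambda$ contains $z_{a,b,f}$. But this link lies in $e_a\cap e_b$ and hence in $B(t)$, a contradiction. ∎

**Corollary 6.** *For every non-empty interval $A\subseteq[k]$, there is a single bag that contains, for each $a\in A$, a payload $y_{a,S\cup\{a\}}$ with $S\subseteq A$ and $|S|\le r$.*

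*Proof.* For fixed $a$, the nodes whose bags contain such a payload form a union of subtrees through $h(a)$, and hence a subtree. These subtrees intersect pairwise by Lemma 5. By the Helly property of subtrees, they have a common node. ∎

### 4.3 Forcing a bag of high load

The *load* of a vertex set $X$ is the minimum of $\mu([k])$ over all $\mu:[k]\to\mathbb R_{\ge0}$ with $\mu(S)\ge1$ for every payload $y_{a,S}\in X$. Let $c$ be the largest load of a bag of $(T,B)$, and let $\mu_t$ be an optimal weight function for $B(t)$. Note that $c\ge1$.

We will collect payloads from many scales in just two bags. Say that a node set $G$ *shields* a set $W$ of sites from a node set $P$ if every path from $P$ to a node $h(a)$ with $a\in W$ meets $G$.

**Lemma 7.** *Suppose that $G$ shields $W$ from $P$, that $|G|\le2$, and that $t$ is any node. Then some $G'$ with $|G'|\le2$ shields some $W'\subseteq W$ with $|W'|\ge|W|/3$ from $P\cup\{t\}$.*

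*Proof.* List $G\cup\{t\}$ as $t_1,t_2,t_3$, with repetitions if necessary. Let $s$ be their median, the node that lies on all three pairwise paths. For each $a$, at least two of the three paths from the $t_j$ to $h(a)$ contain $s$. Hence, for some $j$, the set $G'=\{s,t_j\}$ shields at least a third of $W$ from $G\cup\{t\}$. For $a\in W$, every path from $P$ to $h(a)$ ends with a path from $G$ to $h(a)$, which completes the proof. ∎

The next lemma is a weighted relative of the skew two-families theorem [7].

**Lemma 8.** *Let $S_1,\dots,S_L$ be sets of size at most $r$. Let $\nu_1,\dots,\nu_L$ be non-negative weight functions, each of total weight at most $\gamma$. Suppose that $\nu_l(S_j)\ge1$ for $j\le l$ and $\nu_l(S_j)=0$ for $j>l$. Then*

$$L+1\le\min\{(\gamma+1)^r,\ (r+1)^\gamma\}.$$

*Proof.* We may assume $L\ge1$. This forces $r\ge1$ and $\gamma\ge1$, so it also settles the base cases of the two inductions below.

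For the first bound, use induction on $r$. Suppose that an element $v$ lies in the sets with indices $j_1<\dots<j_d$. Then $\nu_{j_s}(v)=0$ for $s<d$. The pairs $(S_{j_s}\setminus\{v\},\nu_{j_s})$ with $s<d$ thus satisfy the hypothesis with $r-1$, and so $d\le(\gamma+1)^{r-1}$. It follows that

$$L\le\sum_j\nu_L(S_j)\le\gamma(\gamma+1)^{r-1}\le(\gamma+1)^r-1 .$$

For the second bound, use induction on $\lfloor\gamma\rfloor$. For every $v\in S_1$, delete from $[L]$ the last index $j$ with $v\in S_j$. If $d\le r$ indices are deleted, then $d+1$ runs of consecutive indices remain, some possibly empty.

Let $l$ belong to a run, and let $v\in S_1$ have $\nu_l(v)>0$. The last index of $v$ is at most $l$ and was deleted, so it precedes the run. Hence $v$ lies in no set of the run. Within each run we can therefore set all weights on $S_1$ to zero, which lowers each total weight to at most $\gamma-1$. By induction, the length of a run plus one is at most $(r+1)^{\gamma-1}$. Summing over the runs gives $L+1\le(r+1)^\gamma$. ∎

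**Lemma 9.** *The number $c$ satisfies the inequality in Theorem 2(2).*

*Proof.* Let $L=\lfloor\log k/\log(27rc)\rfloor$, $W_0=[k]$ and $G_0=\emptyset$. For $l=1,\dots,L$, proceed as follows.

Apply Corollary 6 to $\operatorname{span}(W_{l-1})$. This gives a node $t_l$ and, for every $a\in W_{l-1}$, a set $S_l(a)\subseteq\operatorname{span}(W_{l-1})$ of size at most $r$ with $y_{a,S_l(a)\cup\{a\}}\in B(t_l)$. By Lemma 7, a set $G_l$ of at most two nodes shields some $W'\subseteq W_{l-1}$ with $|W'|\ge|W_{l-1}|/3$ from $\{t_1,\dots,t_l\}$. Put

$$Z_l=\{v:\mu_t(v)\ge1/(2r+2)\text{ for some }t\in G_l\}.$$

Then $|Z_l|\le4(r+1)c$. Let $W_l$ be a largest intersection of $W'$ with an interval that avoids $Z_l$. We have

$$|W_{l-1}|+1\le3(|W'|+1)\le3(|Z_l|+1)(|W_l|+1)\le27rc\,(|W_l|+1).$$

By the choice of $L$, all of $W_1,\dots,W_L$ are non-empty.

Fix $a\in W_L$ and write $S_j=S_j(a)$. Let $\nu_l$ equal $2\sum_{t\in G_l}\mu_t$ on $Z_l$ and zero elsewhere. Its total weight is at most $4c$.

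If $j>l$, then $S_j\subseteq\operatorname{span}(W_l)$ avoids $Z_l$, so $\nu_l(S_j)=0$. If $j\le l$, then the path from $t_j$ to $h(a)$ contains some $t\in G_l$, and $\mu_t(S_j\cup\{a\})\ge1$. Elements outside $Z_l$, which include $a$, contribute at most $1/2$ to this sum. Hence $\nu_l(S_j)\ge1$. Lemma 8 with $\gamma=4c$ gives the claim. ∎

At order $0$, the stronger conclusion of Lemma 5 lets us lose only a constant factor per step.

**Lemma 10.** *If $i=0$, then $c\ge L/4$ for $L=\lfloor\frac19\log k\rfloor$.*

*Proof.* Assume $L\ge1$. For each pair of sites, fix $v(a,b)=v(b,a)$ as in Lemma 5. Writing $v=v(a,b)$, every bag on the path from $h(a)$ to $h(b)$ contains $y_{a,\{a,v\}}$ or $y_{b,\{b,v\}}$. Hence every node $t$ on this path satisfies

$$\mu_t(\{a,b,v(a,b)\})\ge1.\tag{2}$$

Start with $W_0=[k]$ and $G_0=\emptyset$. In step $l$, split $W_{l-1}$ into its lower and upper half, each of size at least $|W_{l-1}|/3$. Their spans are disjoint. We can therefore name the halves $P,P'$ so that $v(a,b)\notin\operatorname{span}(P)$ for at least half of the pairs $(a,b)\in P\times P'$.

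Choose $b_l\in P'$ such that $v(a,b_l)\notin\operatorname{span}(P)$ for at least half of all $a\in P$. Apply Lemma 7 to these sites and the node $h(b_l)$. We obtain a set $W_l$ with $|W_l|\ge|W_{l-1}|/18$, shielded from $\{h(b_1),\dots,h(b_l)\}$ by a set $G_l$ of at most two nodes. Since $18^L\le\sqrt k$, we can perform $L$ steps, and $|W_L|\ge\sqrt k$.

Let $\mu=\sum_{t\in G_L}\mu_t$, and choose $a\in W_L$ with $\mu(a)\le2c/\sqrt k$. The set $\{b_l,v(a,b_l)\}$ lies in $\operatorname{span}(W_{l-1})\setminus\operatorname{span}(W_l)$, so these $L$ sets are pairwise disjoint. By (2), each has $\mu$-weight at least $1-\mu(a)$. Using $L\le\sqrt k$, we get

$$2c\ge L\big(1-2c/\sqrt k\big)\ge L-2c.\qquad∎$$

### 4.4 The database

*Proof of Theorem 2.* Among all TDs with bags in $\mathsf{Soft}^i_{H,K}$, take one that minimises the largest load $c$. Lemmas 9 and 10 give parts 2 and 3. It remains to turn load into cardinality.

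For every set $X$ of payloads, linear programming duality gives rational weights $w_X:X\to\mathbb Q_{\ge0}$ whose sum is the load of $X$, such that for every $v$ the payloads with $v$ in their label have total weight at most $1$. Extend $w_X$ by zero to $V(H)$. Let $F$ be the number of sets $X$. For infinitely many $n$, all numbers $n^{w_X(u)}$ are integers. Fix such an $n$.

Let $\Omega_X$ be the set of all assignments that give each vertex $u$ a value in $\{X\}\times[n^{w_X(u)}]$. Assign to the edge $e$ the relation $\bigcup_X\pi_e\Omega_X$.

Every edge contains $\sigma$, whose value determines $X$. Hence every tuple of $J(\lambda_v)$ is a projection of a member of one $\Omega_X$. As $w_X(\bigcup\lambda_v)\le1$, we obtain $|J(\lambda_v)|\le Fn$.

Conversely, every TD under consideration has a bag $B$ of load at least $c$. Let $X$ be its set of payloads. Since $\Omega_X\subseteq J(E(H))$, we have $|\pi_BJ(E(H))|\ge|\pi_B\Omega_X|\ge n^c$. ∎

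*Proof of the lower bounds in Theorem 1.* Let $\alpha$ be achievable with width $K$, where we may assume $K\ge k$. Theorem 2 gives $n^c\le(Fn)^\alpha$ for infinitely many $n$, so $\alpha\ge c$.

For $i=0$, use Theorem 2(3). For fixed $i\ge1$, either $c\ge\log k$, or Theorem 2(2) gives $(4c+1)^r=\Omega(\log k/\log\log k)$. Finally, the other term of Theorem 2(2) gives

$$\log\log k\le4c\log(r+1)+\log\log(27rc)=O\big(c\,(i+1)\big)$$

with an absolute constant. None of these bounds depends on $K$. ∎

## 5 Cheap Soft Decompositions

Now let $H$ be arbitrary, and fix a GHD $(T,\chi,\lambda)$ of width at most $k$. For a node set $Q$, write

$$\chi(Q)=\bigcup_{s\in Q}\chi(s),\qquad U(Q)=\bigcup_{s\in Q}\bigcup\lambda_s .$$

A vertex set is *covered by $c$ nodes* if it lies in $U(Q)$ for some $Q$ with $|Q|\le c$. We construct soft HDs all of whose bags are covered by $c$ nodes, with width $K\ge ck$ depending only on $k$ and $i$. By (1), this proves $p_i(k)\le c$. The constructions do not depend on the database.

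### 5.1 Building decompositions in rounds

A *round* takes a non-empty connected set $D$ and chooses a vertex set $Y$. It creates a node with bag

$$B(D,Y)=N(D)\cup(D\cap Y),$$

and continues with one child round for each component of $D\setminus Y$. We start one round on every component of $H$ and join the resulting trees under an empty root bag.

If $D$ is a component of $H-Y_0$, then $B(D,Y)=(Y_0\cup Y)\cap N[D]$, and the components of $D\setminus Y$ are components of $H-(Y_0\cup Y)$.

**Lemma 11.** *If the process terminates, it produces a TD in CompNF. The bags of the subtree created from $D$ have union $N[D]$.*

*Proof.* We show inductively that this subtree is a TD of the edges meeting $D$. Each such edge lies in $B(D,Y)$ or meets the set $D'$ of a child. The vertices of $D'$ occur only in that child's subtree. The other vertices of that subtree form $N(D')$, which lies in both $B(D,Y)$ and the child's bag. This gives connectedness. Finally, $D'$ is a component of $H-B(D,Y)$, which gives CompNF. ∎

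For every edge $e$, fix a *home* $h(e)\in V(T)$ with $e\subseteq\chi(h(e))$. A *region* is a non-empty connected set $R$ of nodes of $T$. Its *boundary* $\partial R$ consists of its neighbours outside $R$. A vertex set $D$ *lives in* $R$ if it meets no bag $\chi(s)$ with $s\notin R$.

**Lemma 12.** *Let $R$ be a region.*

1. *If $D$ lives in $R$ and $s\notin R$, then $\chi(s)\cap N[D]\subseteq\chi(\partial R)$. In particular, $e\cap N[D]\subseteq\chi(\partial R)$ whenever $h(e)\notin R$.*
2. *If $s\notin R$ and $h(e)\in R$, then $\chi(s)\cap e\subseteq\chi(\partial R)$.*
3. *If $D$ lives in $R$ and $D\cap\chi(Q)\subseteq Y$, then every component of $D\setminus Y$ lives in a component of $R\setminus Q$.*

*Proof.* A vertex that occurs both inside and outside $R$ occurs on its boundary. This proves (2). It also proves (1), since every edge meeting $D$ has its home in $R$. For (3), note that the nodes whose bags meet a connected vertex set form a subtree. ∎

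Our first two constructions group rounds into *phases*. A phase starts from a pair $(D_0,Z)$, where $Z$ is a set of at most $z$ nodes and $D_0$ is a component of $H-U(Z)$. The parameter $z$ is chosen below, and initially $Z=\emptyset$.

At the start of a phase, we *mark* the homes of the edges in $\bigcup_{s\in Z}\lambda_s$ and the home of one edge meeting $D_0$. There are at most $kz+1$ marks. If $D\subseteq D_0$ lives in a region $R$ without marks, then $D$ misses that last edge. Together with Lemma 12(1), this gives

$$D\subsetneq D_0\qquad\text{and}\qquad U(Z)\cap N[D]\subseteq\chi(\partial R).\tag{3}$$

A *centroid* of a region is a node whose removal leaves at most half of the region's marks in each component. Every region has one.

### 5.2 Order zero

**Theorem 13.** *Let $L\ge1$ be least with $2^L>kL+1$. There is a soft HD of order $0$ and width $2kL$ whose bags are covered by $2L$ nodes. Hence $p_0(k)\le(2+o(1))\log k$.*

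*Proof.* Let $z=L$. A phase has $L$ rounds and starts with $R_0=V(T)$. In round $l$, the current set $D_{l-1}$ lives in $R_{l-1}$. Choose a centroid $s_l$ of $R_{l-1}$ and take $Y=U(\{s_l\})$. Every resulting set $D_l$ lives in a component $R_l$ of $R_{l-1}\setminus\{s_l\}$.

The set $D_{l-1}$ is a component of $H-U(Z\cup\{s_1,\dots,s_{l-1}\})$. So the bag of round $l$ is

$$U(Z\cup\{s_1,\dots,s_l\})\cap N[D_{l-1}].$$

It belongs to $\mathsf{Soft}^0_{H,2kL}$ and is covered by $2L$ nodes.

The region $R_L$ has no marks, and its boundary lies in $Z'=\{s_1,\dots,s_L\}$. By (3), $D_L$ is a proper subset of $D_0$ and a component of $H-U(Z')$. We start the next phase from $(D_L,Z')$. Since every phase shrinks the current set, the process terminates. ∎

With the displayed covers, this decomposition is even an HD, by Lemma 11. Thus soft HDs of order $0$ improve the worst-case exponent of HDs by at most a constant factor.

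### 5.3 Higher orders

At order $i\ge1$, we can trim edges before adding them to a bag. This raises a difficulty: Definition 1 provides only the components left by removing *whole* edges, whereas our rounds will remove trimmed ones. The following lemma resolves it.

For $\Lambda\subseteq E(H)$, call a vertex set *$(\Lambda,r)$-definable* if it is a union of terms, each an intersection of at least one and at most $r$ edges of $\Lambda$.

**Lemma 14.** *Let $i\ge1$, $r=2^i$, $|\Lambda|\le\kappa$ and $K\ge4^\kappa$. If $Y_0$ and $Y$ are $(\Lambda,r)$-definable and $D$ is a component of $H-Y_0$, then $B(D,Y)\in\mathsf{Soft}^i_{H,K}$.*

*Proof.* We first show that $D$ is a union of at most $2^\kappa$ sets $D'$, each a component of $H-\bigcup\Lambda'$ for some $\Lambda'\subseteq\Lambda$. If $D$ avoids $\bigcup\Lambda$, then it is itself a component of $H-\bigcup\Lambda$.

Otherwise, for $y\in D\cap\bigcup\Lambda$, let $\Lambda_y$ consist of the edges of $\Lambda$ that miss $y$. Let $D_y$ be the component of $H-\bigcup\Lambda_y$ containing $y$. Since $y\notin Y_0$, every term of $Y_0$ has a factor in $\Lambda_y$. Thus $Y_0\subseteq\bigcup\Lambda_y$, and so $D_y\subseteq D$.

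If $\Lambda_y=\Lambda_{y'}$, then $y$ and $y'$ share an edge, and $D_y=D_{y'}$. Hence there are at most $2^\kappa$ sets $D_y$. They cover $D$: from any $x\in D$, follow a path in $D$ until it first reaches a vertex $y\in\bigcup\Lambda$. Then $x\in D_y$.

It follows that $B(D,Y)=(Y_0\cup Y)\cap N[D]$ is a union of at most $4^\kappa$ sets

$$e_1\cap\dots\cap e_r\cap N[D'],\tag{4}$$

where edges may be repeated. Every subset of an edge lies in a component of $H$, so taking $\lambda_2=\emptyset$ shows that $E^{(j)}\subseteq\mathsf{Soft}^j_{H,K}$. By induction, $E^{(j)}$ contains all intersections of $2^j$ edges. We can therefore write (4) as $f\cap(f'\cap N[D'])$ with $f,f'\in E^{(i-1)}$. This set belongs to $E^{(i)}$.

Finally, $B(D,Y)$ lies in one component of $H$. So it has the form required by Definition 1, with $\lambda_2=\emptyset$. ∎

**Lemma 15.** *Let $R$ be a region with $|\partial R|\le2$ and $q$ marks, and let $\beta\ge2$ be an integer. There is a set $Q\subseteq R$ with $|Q|\le2\beta$ such that every component of $R\setminus Q$ has at most $q/\beta$ marks and at most two boundary nodes.*

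*Proof.* Root $R$. While possible, choose a lowest node whose remaining subtree has more than $q/\beta$ marks, add it to $Q_0$, and discard that subtree. Then $|Q_0|<\beta$, and every component of $R\setminus Q_0$ has at most $q/\beta$ marks.

Obtain $Q$ by adding the nodes of degree at least three in the minimal subtree spanning $Q_0\cup\partial R$. There are at most $|Q_0|$ such nodes, and they lie in $R$. If a component of $R\setminus Q$ had three boundary nodes, it would contain their median. But this median was added to $Q$. ∎

**Theorem 16.** *Let $i\ge1$ and $r=2^i$. Let $\beta\ge2$ be the least integer with $\beta^{\beta^r}>2r\beta k+1$. For some $K$ depending only on $i$ and $k$, there is a soft HD of order $i$ and width $K$ whose bags are covered by $(4r+2)\beta$ nodes.*

For fixed $r$ and large $k$, the inequality holds for $\beta=\lceil(2r\log k/\log\log k)^{1/r}\rceil$. So the theorem gives the upper bound in Theorem 1(2).

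*Proof.* Let $L=\beta^r$ and $z=2r\beta$. We describe a phase starting from $(D_0,Z)$.

*Regions.* The only region of level $0$ is $V(T)$. For a region $R$ of level $l-1<L$, choose $Q(R)$ by Lemma 15. The components of $R\setminus Q(R)$ are regions of level $l$. Regions of level $L$ have no marks, since $\beta^L>kz+1$.

For an edge $e$, put $\Gamma_l(e)=U(\partial R)$ if $h(e)$ lies in a region $R$ of level $l$, and $\Gamma_l(e)=V(H)$ otherwise. For $1\le l\le L$ and $0\le p<r$, let $l_p=\beta^p\lceil l/\beta^p\rceil$. Then $l=l_0\le l_1\le\dots\le l_{r-1}\le L$.

*Rounds.* In round $l$, the current set $D_{l-1}$ lives in a region $R=R_{l-1}$ of level $l-1$. Put $Q=Q(R)$ and $\Lambda_R=\bigcup_{s\in Q}\lambda_s$. We choose as $Y_l$ the union of two kinds of pieces.

- A *crossing piece* is a set $e\cap e'$, where $e,e'\in\Lambda_R$ and the path from $h(e)$ to $h(e')$ meets $Q$. We allow $e=e'$. Every crossing piece lies in $\chi(Q)$.
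- A *trimmed piece* is a set $e\cap\Gamma_{l_1}(e)\cap\dots\cap\Gamma_{l_{r-1}}(e)$. Here $e\in\lambda_s$ for some $s\in Q$, and $h(e)$ lies in a component $R'$ of $R\setminus Q$ with $s\in\partial R'$.

Clearly $Y_l\subseteq U(Q)$.

*Claim A.* We have $D_{l-1}\cap\chi(Q)\subseteq Y_l$.

Let $x\in D_{l-1}\cap\chi(Q)$ lie in no crossing piece. Some edge of $\Lambda_R$ contains $x$. All such edges have their homes in $R$, and hence in one component $R'$ of $R\setminus Q$. So $x$ occurs in both $Q$ and $R'$, which gives $x\in\chi(s)$ for some $s\in Q\cap\partial R'$.

Choose $e\in\lambda_s$ with $x\in e$. Then $h(e)\in R'$. No region of level at least $l$ contains $s$, so Lemma 12(2) puts $x$ in every $\Gamma_{l_p}(e)$. Thus $x$ lies in a trimmed piece, proving the claim.

By Lemma 12(3), every resulting set $D_l$ lives in a region $R_l\subseteq R_{l-1}$ of level $l$, as required. For $0\le j\le L$, define

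$$A_j=\bigcup_{p=0}^{r-1}\{d\in[j]:\ \beta^p\text{ divides }d\text{ and }d>j-\beta^{p+1}\},\qquad Z_j=\bigcup_{d\in A_j}\partial R_d .$$

Then $|A_j|\le r\beta$ and $|Z_j|\le z$. For $j\ge1$, we also have $\partial R_j\subseteq Z_j$.

*Claim B.* We have $N(D_j)\subseteq U(Z)\cup U(Z_j)$.

The set $D_j$ is a component of $H-(U(Z)\cup Y_1\cup\dots\cup Y_j)$. So any $x\in N(D_j)\setminus U(Z)$ lies in a piece from some round $l\le j$. If this is a crossing piece, or a trimmed piece of an edge with home outside $R_j$, then Lemma 12(1) gives $x\in\chi(\partial R_j)$.

Otherwise, $x$ lies in the trimmed piece of an edge $e$ with $h(e)\in R_j$. Let $p<r$ be largest with $l_p\le j$. Then $x\in U(\partial R_{l_p})$. For $p\ge1$, this set is a factor of the piece. For $p=0$, we use that $e\in\lambda_s$ with $s\in\partial R_l$.

It remains to check that $l_p\in A_j$. If $p<r-1$, then $j<l_{p+1}<l_p+\beta^{p+1}$. If $p=r-1$, then $j\le\beta^r<l_p+\beta^{p+1}$. This proves the claim.

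*Closing the phase.* By Claim B and (3), we have $N(D_L)\subseteq U(Z_L)$ and $D_L\subsetneq D_0$. Perform one more round with $Y=U(Z_L)$. Its bag is covered by $Z_L$. Every resulting set $D$ is a component of $H-U(Z_L)$, so we can start the next phase from $(D,Z_L)$. As before, the process terminates.

The bag of round $l\le L$ is covered by $Z\cup Z_{l-1}\cup Q(R_{l-1})$, which has at most $(4r+2)\beta$ nodes.

*Softness.* Every factor $\Gamma_d(e)$ is either $V(H)$ or a union of at most $2k$ edges. By distributivity, each $Y_l$ is $(\Lambda,r)$-definable for a set $\Lambda$ of at most $4r\beta k^2$ edges. Along one branch of a phase, the sets $U(Z),Y_1,\dots,Y_L,U(Z_L)$ thus involve at most $\kappa=2kz+4r\beta k^2L$ edges. By Lemma 14, all bags lie in $\mathsf{Soft}^i_{H,K}$ for $K=4^\kappa$. ∎

## 6 Even Cheaper Soft Decompositions

In Theorem 16, an edge can be trimmed for only $r-1$ future boundaries. We now arrange that every edge has just $O(\log k)$ relevant future boundaries. At order $\log\log k+O(1)$, it can then be trimmed for all of them.

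**Theorem 17.** *Let $k\ge2$ and $i\ge\log\log k+5$. For some $K$ depending only on $i$ and $k$, there is a soft HD of order $i$ and width $K$ whose bags are covered by three nodes.*

*Proof.* Let $L=\lfloor5\log k\rfloor$. Then $2^L>2kL$ and $r=2^i\ge4L$.

*A search tree.* Starting from $V(T)$ at depth $0$, we give each region $R$ a *pivot* $s(R)\in R$. The children of $R$ are the components of $R\setminus\{s(R)\}$. If $R$ has two boundary nodes, we always choose the pivot on the path between them. Hence all regions have at most two boundary nodes.

At each positive depth divisible by $2L$, we discard the old marks and mark the homes of the edges in $\lambda_s$ for the preceding $2L$ pivots $s$ on the branch. This gives at most $2kL$ marks.

Two steps suffice to halve the number of marks. Let $t$ be a centroid of $R$. If $|\partial R|\le1$, use $t$ as the pivot. Otherwise use the median of $t$ and the two boundary nodes. If this median differs from $t$, then the child containing $t$ has only one boundary node, and we use $t$ as its pivot. In all other children, the second step is arbitrary, subject to the rule above.

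After $2L$ steps, no mark remains. Consequently:

$(*)$ If $e\in\lambda_{s(R)}$, then no region at least $4L$ steps below $R$ contains $h(e)$.

*Rounds.* For $e\in\lambda_{s(R)}$, define its piece as

$$e\cap\bigcap_{R'}U(\partial R'),$$

where $R'$ ranges over the regions strictly below $R$ that contain $h(e)$. If there are none, the piece is $e$. These regions form a chain, so there are fewer than $4L$ of them by $(*)$.

Let $Y(R)$ be the union of the pieces. It is $(\Lambda,r)$-definable for a set $\Lambda$ of at most $8k^2L$ edges. Lemma 12(2) gives

$$\chi(s(R))\subseteq Y(R)\subseteq U(\{s(R)\}).$$

When the current set $D_j$ lives in the region $R_j$ of depth $j$, we perform a round with $Y(R_j)$. By Lemma 12(3), the resulting sets live in children of $R_j$. Regions shrink strictly, so the process terminates.

*Covers.* Every $x\in N(D_j)$ lies in the piece of some edge $e$ from a depth $l<j$. If $h(e)\notin R_j$, then $x\in\chi(\partial R_j)$ by Lemma 12(1). If $h(e)\in R_j$, then $x\in U(\partial R_j)$ by the definition of the piece, and $j-l<4L$ by $(*)$. Hence $N(D_j)\subseteq U(\partial R_j)$. The bag is therefore covered by $\partial R_j\cup\{s(R_j)\}$, which has at most three nodes.

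*Softness.* Every node of $\partial R_j$ is an earlier pivot on the branch. Let $Y_0$ be the union of the sets $Y(R_l)$ with $l<j$ for which $j-l<4L$ or $s(R_l)\in\partial R_j$. The preceding paragraph shows that $N(D_j)\subseteq Y_0$. Since $D_j$ avoids $Y_0$, it is a component of $H-Y_0$. The sets $Y_0$ and $Y(R_j)$ involve at most $\kappa=(4L+2)\cdot8k^2L$ edges. Lemma 14 applies with $K=4^\kappa$. ∎

This completes the proof of Theorem 1. Although the construction starts from a cheap GHD, an algorithm does not need to know that GHD.

**Corollary 18.** *For every fixed $k\ge2$, there is a polynomial-time algorithm with the following guarantee. Given a hypergraph and a database that admit a GHD of width at most $k$ and cost at most $M$, where $M\ge1$, it returns a GHD of width at most $3k$ and cost at most $M^3$.*

*Proof.* We use two published facts. For fixed $i$ and $K$, the family $\mathsf{Soft}^i_{H,K}$ is computable in polynomial time [12, Section 5]. Given any explicit family of candidate bags, a TD in CompNF with bags from that family can be found in polynomial time whenever one exists [8]; see also [12, Section 3].

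Fix $i$ and $K$ as in Theorem 17. Compute $|J(\lambda)|$ for every set $\lambda$ of at most $3k$ edges. For each resulting value $\theta$, in increasing order, search for a TD in CompNF among the soft bags that have such a cover with $|J(\lambda)|\le\theta$. By Theorem 17 and (1), the search succeeds for some $\theta\le M^3$. ∎

## 7 Conclusion

We have determined, up to constant factors, how much each fixed order of the soft hierarchy loses in the exponent of the largest local join. The loss is unbounded in $k$ at every fixed order, and no increase of the width by a function of $k$ removes it. Raising the order does help, and order $\Theta(\log\log k)$ is what a constant exponent requires.

Several questions remain. For $i\ge1$, our covers are small, but the parameter $K$ that generates the candidate bags is exponential in a polynomial of $k$. Corollary 18 is therefore a tractability result rather than a practical algorithm, and it would be useful to reduce $K$. We have not shown that the exponent $3$ is optimal. Our lower-bound queries also have large arity. Finally, the lower bounds hold for projected bags, while the upper bounds assume that the given GHD has small local joins before projection. The price relative to a GHD that is cheap only after projection remains open.
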